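# The Price of a Decoding Relay: Rate Splitting and Approximate Capacity of Gaussian Two-Relay Channels with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed strategy for the two-relay channel, one relay decodes the message and the other quantizes. Marić and Hui split the quantization index so that the decoding relay can remove part of the resulting interference. Their achievable rate contains a constraint on $2R$ that corresponds to no cut. We show that every code in which that relay decodes obeys a constraint of this kind. Together with a refined rate-splitting scheme, this determines the best such rate for a class of finite-field channels. For the real scalar Gaussian channel with arbitrary gains and any nonsingular noise covariance, we determine it to within an absolute constant. With strongly correlated noises, it can be unboundedly below the cut-set bound and unboundedly above the rates of Marić–Hui, Hou–Kramer and Wu–Xie. If no relay has to decode, the cut-set bound of the same Gaussian channel is achievable to within a constant.

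## I. Introduction

Mixed strategies let some relays use decode-and-forward (DF) while the others quantize, as in noisy network coding (NNC) [2]–[6]. A DF relay cannot predict the signal of a quantizing relay and receives it as interference. Marić and Hui [1] proposed short message NNC with rate splitting (SNNC-RS), in which the DF relay decodes one part of the quantization index. Their rate for two relays includes a bound on $2R$ [1, Eq. (5)]. It resembles a sum-rate bound for an interference channel, although the network carries only one message.

We ask whether this bound is an artifact of the scheme. More precisely, *what is the largest rate of any code in which a designated relay decodes the message?*

With independent Gaussian noises, NNC is within a constant of the cut-set bound even for multicast [4], [7], so the effect is bounded. The situation changes when an external interferer correlates the noises. This is natural in the topology evaluated in [1], where the quantizing relay is next to the destination. The destination then wants a fine description of that relay's noise, and this description is pure interference to the DF relay.

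For correlated noises, Zhou and Yu found the capacity of the single-relay channel to within a constant [8]. They also showed that Gaussian NNC can have an unbounded gap on a chain with two relays [9]. Two relays with correlated noises and separate digital links to the destination are studied in [10], [11]. We know of no earlier constant-gap result for the fully connected two-relay channel with general noise covariance, with or without a decoding relay.

Our contributions are as follows.

1. We prove an upper bound on $2R$ for every discrete memoryless two-relay channel with a decoding relay.
2. We extend SNNC-RS, and show that the extension meets the upper bound for a class of finite-field channels.
3. For real scalar Gaussian channels with nonsingular noise covariance, we give a formula within an absolute constant of the best rate with a decoding relay. The constant is $1.15$ bits if the other relay's noise is at least as strongly correlated with the destination's noise as with the decoding relay's.
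4. For the same channels without the decoding requirement, we achieve the cut-set bound to within a constant. In an example, the earlier mixed strategies give at most $3\log\gamma$, the best code with a decoding relay gives $3.5\log\gamma$, and the capacity is $4\log\gamma$, all up to $O(1)$.

The converse combines the genie of [12] and the disturbance viewpoint of [13] with a dependence balance argument [14], [15]. The scheme adds layered descriptions [16] and nested blocks [3] to the index splitting of [1]. The remaining Gaussian cases use linear hashing of a difference [17] and neutralization over the air [18].

## II. Main Result

Consider the channel $P(y_2y_3y_4|x_1x_2x_3)$ with source 1, relays 2 and 3, and destination 4. The message $W$ is uniform on $\{1,\dots,2^{nR}\}$. The source sends $X_1^n=f(W)$, and relay $k$ sends $X_{ki}=f_{ki}(Y_k^{i-1})$. Logarithms are to base 2.

The capacity $C$ is the supremum of rates at which node 4 can recover $W$ with vanishing error probability. Let $C_D$ be the corresponding supremum when node 2 must also recover $W$ from $Y_2^n$. Thus $C_D$ is a multicast capacity, and it bounds the rate of every strategy that uses DF at node 2.

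Write $X=(X_1,X_2,X_3)$, $\bar X=(X_1,X_2)$ and $X_4=\emptyset$. The cut-set bound on $C_D$ has the four terms

$$
\begin{aligned}
I_1&=I(X_1;Y_2Y_3|X_2X_3), & I_2&=I(X;Y_2|X_2),\\
I_3&=I(\bar X;Y_3Y_4|X_3), & I_4&=I(X;Y_4).
\end{aligned}\tag{1}
$$

**Theorem 1 (Upper bound).** Let $(a,b)$ be $(2,4)$ or $(4,2)$. Fix auxiliary channels $P(u|x_3)$ and $P(g|u\,x\,y_2y_3y_4)$. If $R<C_D$, then some $P(x)$ satisfies $R\le\min_k I_k$ and

$$
\begin{aligned}
2R\le{}& I_a+I(X;GY_b|UX_b)\\
&+I(X;UG|X_1X_aY_a)+I(XY_a;Y_3|UGX_3).
\end{aligned}\tag{2}
$$

*Proof:* See Appendix A.

In our scheme, node 3 forms a coarse description $G$ and a fine description $\hat Y_3$. A cloud center $U$ carries the index of $G$ and part of the index of $\hat Y_3$. The rest is superimposed on $U$. Define

$$
\alpha=I(X_1U;Y_2|X_2)-I(G;X_3Y_3|\bar XUY_2),\tag{3}
$$

$$
\beta=I(X;GY_4|U)-I(\hat Y_3;Y_3|XUGY_4).\tag{4}
$$

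**Theorem 2 (Layered rate splitting).** We have $C_D\ge R$ if, for some $P(x_1x_2)P(ux_3)P(g\hat y_3|ux_3y_3)$,

$$R<I(X_1;GY_2|X_2U),\tag{5}$$

$$R<\alpha,\tag{6}$$

$$R<I(\bar X;G\hat Y_3Y_4|UX_3),\tag{7}$$

$$R<I(X;Y_4)-I(G\hat Y_3;Y_3|XUY_4),\tag{8}$$

$$2R<\alpha+\beta.\tag{9}$$

*Proof:* See Appendix B.

*Remark 1:* For $G=\emptyset$, bound (5) implies (6), and we recover [1, Thm. 2] without its fourth constraint. For $U=X_3$ and $G=\hat Y_3$, we recover the rate of [3] in which both receivers use node 3.

*Remark 2:* The description $G$ may depend on $X_3$, although node 2 does not decode $X_3$. Node 3 can therefore include its own interference in the description. The Gaussian result uses this freedom.

We now consider linear channels

$$
\begin{aligned}
Y_2&=h_{12}X_1+h_{32}X_3+Z_2,\\
Y_3&=h_{13}X_1+h_{23}X_2+Z_3,\\
Y_4&=h_{14}X_1+h_{24}X_2+h_{34}X_3+Z_4.
\end{aligned}\tag{10}
$$

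**Corollary 1.** Let the signals in (10) be vectors over a finite field, and let the gains be arbitrary matrices. Suppose that $Z_2=0$, that $Z_4$ is uniform on a subspace, and that $Z_3$ is a linear function of $Z_4$. Put $U=h_{32}X_3$, and let $G$ be the coset of $Y_3$ modulo the range of $Z_3$. Then

$$
C_D=\min\Big\{I_1,I_2,I_3,I_4,\tfrac12\big[I_2+I(X;GY_4|U)\big]\Big\},
$$

evaluated with independent uniform inputs.

*Proof:* The pair $(U,G)$ is a function of $(\bar X,Y_2)$. Given $X$, the output $Y_3$ is uniform on the coset $G$. Hence the last two terms of (2) vanish for $a=2$. The other terms are concave in $P(x)$ and invariant under translations of $X$, so uniform inputs maximize them all.

In Theorem 2, take $\hat Y_3=Y_3$, which is a function of $(X,Y_4)$. All subtracted terms vanish, the right sides of (5)–(8) equal $I_1,\dots,I_4$, and $\beta=I(X;GY_4|U)$. ∎

## III. Gaussian Channel

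Now let (10) be real and scalar, with average power at most 1 at each transmitter. Other powers can be absorbed in the gains. The noise vector is zero-mean Gaussian and independent over time. It has unit variances, correlations $\rho_{jk}$, and a nonsingular covariance matrix. Let $F_k$ be the value of $I_k$ for independent $\mathcal N(0,1)$ inputs, and put

$$\delta_2=1-\rho_{32}^2,\qquad \delta_4=1-\rho_{34}^2 .$$

Set $(a,b)=(2,4)$ if $\delta_2\ge\delta_4$, and $(a,b)=(4,2)$ otherwise. Thus $b$ is the receiver that can use the finer description of $Y_3$. With the convention $0/0=0$, let

$$
(\kappa_2,\kappa_3)=\begin{cases}(1,\;h_{24}/h_{34}),&|h_{24}|<|h_{34}|,\\ (h_{34}/h_{24},\;1),&\text{otherwise.}\end{cases}
$$

Define

$$
K=\begin{pmatrix}1&\rho_{3b}\\ \rho_{3b}&1+\delta_a\end{pmatrix},\quad
c_1=\begin{pmatrix}h_{1b}\\h_{13}\end{pmatrix},\quad
c_3=\frac{1}{\sqrt{1+h_{3a}^2}}\begin{pmatrix}h_{3b}\\ \rho_{3a}h_{3a}\end{pmatrix}.
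$$

Let $c_2=(h_{24},h_{23})^T$ if $a=2$, and $c_2=(\kappa_3h_{32},\kappa_2h_{23})^T$ if $a=4$. Note that $\det K=\delta_2+\delta_4$. Finally, put

$$
J=\frac12\log\frac{\det\big(K+\sum_{i=1}^3c_ic_i^T\big)}{\det K},\qquad
F=\min\Big\{F_1,F_2,F_3,F_4,\frac{F_a+J}{2}\Big\}.\tag{11}
$$

**Theorem 3 (With a decoding relay).** There is an absolute constant $c_0$ such that $|C_D-F|\le c_0$ for all gains and all nonsingular noise covariances. If $|\rho_{32}|\le|\rho_{34}|$, then

$$F-1\le C_D\le F+1.15 .$$

*Proof:* See Appendices C and D.

**Theorem 4 (Without a decoding relay).** For all gains and all nonsingular noise covariances, $C$ is within an absolute constant of the cut-set bound for destination 4.

*Proof:* See Appendix D.

*Remark 3:* For $a=2$ we have $J\ge F_3-\frac12\log(1+\delta_2/\delta_4)$. With independent noises, the last term in (11) therefore lowers $F$ by at most $1/4$ bit.

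The next example shows that this term can be decisive. Let $Z_2$ be independent of $(Z_3,Z_4)$, and let

$$
h_{12}=h_{32}=\gamma^4,\quad h_{34}=\gamma^6,\quad h_{13}=h_{24}=\gamma,\quad h_{14}=h_{23}=0,\quad \delta_4=\gamma^{-4}.\tag{12}
$$

**Corollary 2.** As $\gamma\to\infty$ in (12), both $C$ and the cut-set bound on $C_D$ equal $4\log\gamma+O(1)$, whereas

$$C_D=3.5\log\gamma+O(1).$$

The following rates are at most $3\log\gamma+O(1)$, for all admissible input distributions and quantizers and with time sharing:

- the SNNC-RS rate [1, Thm. 2];
- the mixed rates [2, Eq. (56)] and [3, Thm. 2.2], with node 2 decoding and node 3 quantizing;
- the NNC rate [4, Thm. 1] with destinations 2 and 4.

*Proof:* Up to $O(1)$, we have $(F_1,F_2,F_3,F_4,J)=(4,4,4,6,3)\log\gamma$. The two other cuts for destination 4 are at least $F_1$ and $F_2$. Theorems 3 and 4 give the first claims.

Put $V=h_{32}X_3+Z_2$. When $(U,X_3)$ is independent of $\bar X$,

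$$I(X_1U;Y_2|X_2)=I_2-I(X_3;V|U),$$

$$I(X;Y_4|U)\le I(X_3;V|U)+I(X;Y_4|V).$$

Hence [1, Eq. (5)] implies $2R\le I_2+I(X;Y_4|V)$. This is at most $6\log\gamma+O(1)$, because $Y_4-\gamma^2V$ has second moment $O(\gamma^4)$. The case $U=\emptyset$ covers the rates of [2], [3] in which node 2 treats node 3 as noise.

If both receivers use a single description $\hat Y_3$, the rates of [3], [4] satisfy $R\le I_2-I(\hat Y_3;Y_3|X)$ and

$$
\begin{aligned}
R&\le I(\bar X;\hat Y_3Y_4|X_3)\le I(\bar X;Y_4|X_3)+I(\hat Y_3;Y_3|X_3)\\
&\le I(\bar X;Y_4|X_3)+I(\bar X;Y_3|X_3)+I(\hat Y_3;Y_3|X).
\end{aligned}
$$

Adding gives $2R\le(4+1+1)\log\gamma+O(1)$. If the destination treats node 3 as noise, then $R\le I(\bar X;Y_4|X_3)\le\log\gamma+O(1)$. The resulting bounds are concave in $P(x)$, so they also hold with time sharing. ∎

## IV. Discussion and Future Work

The constraint on $2R$ found in [1] reflects a real limitation. Fine information that node 3 sends to one receiver must either stay below the noise floor of the other receiver or use up part of its rate. Coarse information that the other receiver could reconstruct from the message and its own observation is exempt. SNNC-RS pays for this coarse information as well, which explains its loss in (12). By Theorem 4, the unbounded gap to the cut-set bound is caused by the requirement to decode.

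We have not optimized or evaluated the constants in Theorem 4 and in the case $a=4$ of Theorem 3. The exact Gaussian value of $C_D$ remains open. The neutralization in Appendix D relies on having two single-antenna relays, and we make no claim for larger networks.

## Appendix A: Proof of Theorem 1

Take a reliable sequence of codes of rate $R'>R$. Generate $U_i$ and $G_i$ memorylessly through the auxiliary channels. Define

$$A_i=(W,Y_a^i),\quad B_i=Y_3^i,\quad \Pi_i=(U^i,G^i),\quad \Phi_i=I(A_i;B_i|\Pi_i).$$

Fix $i$. Write $A,B,\Pi$ for $A_{i-1},B_{i-1},\Pi_{i-1}$, and omit the index on the symbols at time $i$. The inputs $X_1$ and $X_a$ are functions of $A$, and $X_3$ is a function of $B$. Given $X$, the current outputs, including $U$ and $G$, are independent of $W$ and the past. For $U$ alone, the same holds given only $X_3$.

At receiver $a$,

$$
I(W;Y_a|Y_a^{i-1})=I(WX;Y_a|Y_a^{i-1})-I(X;Y_a|A)\le I(X;Y_a|X_a)-I(X;Y_a|A).\tag{13}
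$$

Give receiver $b$ the sequences $U^n$ and $G^n$. Since $I(WY_b^{i-1};U|\Pi)\le I(B;U|\Pi)$,

$$
I(W;UGY_b|\Pi Y_b^{i-1})\le I(B;U|\Pi)+I(X;GY_b|UX_b).\tag{14}
$$

It remains to compare $I(B;U|\Pi)$ with the disturbance $I(X;Y_a|A)$. By the chain rule,

$$\Phi_i=I(AY_a;B|\Pi UG)+I(AY_a;Y_3|\Pi UGB).$$

The second term is at most $I(XY_a;Y_3|UGX_3)$. The first satisfies

$$
\begin{aligned}
I(AY_a;B|\Pi UG)&\le I(AUGY_a;B|\Pi)-I(U;B|\Pi)\\
&=\Phi_{i-1}+I(UGY_a;B|A\Pi)-I(U;B|\Pi)\\
&\le\Phi_{i-1}+I(X;UGY_a|A)-I(U;B|\Pi).
\end{aligned}
$$

Moreover, $I(X;UGY_a|A)\le I(X;Y_a|A)+I(X;UG|X_1X_aY_a)$. Therefore

$$
\begin{aligned}
I(B;U|\Pi)-I(X;Y_a|A)\le{}&\Phi_{i-1}-\Phi_i+I(X;UG|X_1X_aY_a)\\
&+I(XY_a;Y_3|UGX_3).
\end{aligned}\tag{15}
$$

Add (13) and (14), substitute (15), and sum over $i$. The $\Phi$ terms sum to $-\Phi_n\le0$. By Fano's inequality, the left side is at least $2nR'-o(n)$.

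Each remaining term is a conditional entropy, which is concave in $P(x)$, minus a term linear in $P(x)$. So (2) holds for the time-averaged input distribution when $n$ is large. The usual cut-set argument [19] gives $R\le I_k$ for the same distribution. ∎

The proof also applies to the Gaussian auxiliary channels used below. There all single-letter terms are finite, and the bounds above show inductively that each $\Phi_i$ is finite.

## Appendix B: Proof of Theorem 2

Use $L+1$ frames, each consisting of $B$ blocks of length $n$. The messages $w_1,\dots,w_L$ have $nBR$ bits each, and $w_0=w_{L+1}=1$. For small $\eta>0$, put

$$R_G=I(G;X_3Y_3|U)+\eta,\qquad R_Y=I(\hat Y_3;Y_3|UX_3G)+\eta.$$

By (6) and (9), there is an $r\ge0$ with $R-\beta<r<\alpha-R$. If $r>R_Y$, replace it by $R_Y$. Node 3 uses indices $m=(j,k,l)$ of rates $R_G$, $r$ and $R_Y-r$. Primes mark indices of the preceding block.

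*Codebook generation:* Independently for each block, draw the following codewords from product distributions:

- $\mathbf x_2(w')$ from $P(x_2)$, and $\mathbf x_1(w',w)$ from $P(x_1|x_2)$, for all messages $w',w$;
- $\mathbf u(j',k')$ from $P(u)$, and $\mathbf x_3(m')$ from $P(x_3|u)$;
- $\mathbf g(j|j',k')$ from $P(g|u)$;
- $\hat{\mathbf y}_3(k,l|j,m')$ from $P(\hat y_3|ux_3g)$.

*Encoding:* Throughout frame $\ell$, nodes 1 and 2 send $\mathbf x_1(w_{\ell-1},w_\ell)$ and $\mathbf x_2(w_{\ell-1})$. Node 3 starts each frame with a fixed index and sends $\mathbf x_3(m')$ in each block. After the block, it picks $j$ so that $\mathbf g$ is jointly typical with $(\mathbf u,\mathbf x_3,\mathbf y_3)$. It then picks $(k,l)$ so that $\hat{\mathbf y}_3$ is jointly typical with these four sequences.

*Decoding:* After frame $\ell$, node 2 looks for the unique $w_\ell$ for which some sequence of pairs $(j,k)$ makes $(\mathbf x_1,\mathbf x_2,\mathbf u,\mathbf g,\mathbf y_2)$ typical in every block. Node 4 processes the frames backward. Knowing $w_\ell$, it looks for the unique $w_{\ell-1}$ for which some sequence of triples $m$ makes all six codewords jointly typical with $\mathbf y_4$ in every block of frame $\ell$.

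*Error probability:* It suffices to analyze each decision with the earlier decisions replaced by the true messages. By the covering and Markov lemmas [19], the true message passes each test with probability tending to one.

Condition on the transmitted and received sequences, the true indices, and the quantization codebooks attached to the true preceding indices. The other codewords keep their generating distributions and are independent across blocks.

For a false message, classify each block by its candidate preceding index. The table gives the rate of the number of such indices. It also gives, by the joint typicality lemma, the exponent of the probability of passing the test in that block.

| Node | Preceding index | Rate | Exponent |
|---|---|---|---|
| 2 | $(j',k')$ true | $0$ | $I(X_1;GY_2\mid X_2U)$ |
| 2 | $(j',k')$ false | $R_G+r$ | $I(X_1U;Y_2\mid X_2)+I(G;\bar XY_2\mid U)$ |
| 4 | $m'$ true | $0$ | $I(\bar X;G\hat Y_3Y_4\mid UX_3)$ |
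| 4 | $(j',k')$ false | $R_G+R_Y$ | $I(X;Y_4)+I(G;XY_4\mid U)+I(\hat Y_3;\bar XY_4\mid UX_3G)$ |
| 4 | only $l'$ false | $R_Y-r$ | $I(X;GY_4\mid U)+I(\hat Y_3;\bar XY_4\mid UX_3G)$ |

Subtract the rate from the exponent in each row, and use the Markov chain $(\bar X,Y_2,Y_4)-(U,X_3,Y_3)-(G,\hat Y_3)$. Up to arbitrarily small slack, the results are, in order, the right side of (5), $\alpha-r$, the right sides of (7) and (8), and $\beta+r$. The last row is absent when $r=R_Y$. Thus the minimum $R^*$ over the rows present exceeds $R$.

Summing over false messages and index sequences bounds the probability of accepting a false message by

$$2^{nBR}\,2^{n(R_G+R_Y)}\big(3\cdot2^{-nR^*}\big)^{B-1}.$$

For large fixed $B$, this tends to zero as $n\to\infty$. Letting $L\to\infty$ completes the proof. ∎

The theorem extends to jointly Gaussian variables with power constraints by the standard discretization argument [19].

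## Appendix C: Gaussian Evaluation of Theorems 1 and 2

We use two elementary facts. Below, $Z',Z'',Z'''$ are standard Gaussians independent of everything else.

*(i)* Suppose that $m\le3$ inputs, each with second moment at most 1, enter a linear Gaussian channel with at most two outputs. Then the mutual information exceeds its value for independent standard Gaussian inputs by at most $\frac12\log m$.

To see this, bound it by $\frac12\log\det(I+\Sigma M)$, where $\Sigma$ is the input covariance and $M\succeq0$ has rank at most two. The determinant equals $1+\operatorname{tr}(\Sigma M)+\operatorname{tr}(\wedge^2\Sigma\,\wedge^2M)$. Since $\operatorname{tr}\Sigma\le m$, we have $\|\Sigma\|\le m$ and $\|\wedge^2\Sigma\|\le m^2/4\le m$, which proves the claim. In particular, $I_k\le F_k+\frac12\log3$ for all $k$, and $I_2\le F_2+\frac12$.

*(ii)* If $U=hX_3+\sqrt s\,Z'$, then $X_3-hU/(s+h^2)$ has second moment at most $s/(s+h^2)$.

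Throughout this appendix, write $\rho=\rho_{3a}$, $\delta=\delta_a$ and $V=Y_a-h_{1a}X_1$. Decompose $Z_3=\rho Z_a+N$, where $N\sim\mathcal N(0,\delta)$ is independent of $Z_a$.

### 1) The case $a=2$

Choose

$$U=h_{32}X_3+Z',\qquad G=Y_3+\rho h_{32}X_3+\sqrt\delta Z''.$$

Since $V=h_{32}X_3+Z_2$,

$$G=h_{13}X_1+h_{23}X_2+\rho V+N+\sqrt\delta Z''.\tag{16}$$

*Upper bound:* By (i) and (ii), $I(X;GY_4|U)\le J+\frac12\log3$. By (16),

$$I(X;UG|\bar XY_2)=I(X_3;U|\bar XV)\le h(U-V)-h(Z')=\tfrac12,$$

$$I(XY_2;Y_3|UGX_3)\le h(\sqrt\delta Z'')-h(N|N+\sqrt\delta Z'')=\tfrac12 .$$

So (2) gives $2R\le F_2+J+\frac32+\frac12\log3<F_2+J+2.3$. Together with the cut-set terms, this proves $C_D\le F+1.15$.

*Lower bound:* Use independent standard Gaussian inputs and $\hat Y_3=Y_3+\sqrt{\delta_4}Z'''$ in Theorem 2.

- Given $(X_2,U)$, the pair $(Y_2,G-\rho Y_2)$ observes $X_1$ in independent noises of variances at most $2$ and $2\delta$. The same gains with variances $1$ and $\delta$ give $F_1$. So the right side of (5) is at least $F_1-\frac12$.
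- We have $I(X_1U;Y_2|X_2)=F_2-I(X_3;V|U)\ge F_2-\frac12$. By (16), the subtracted term in (3) is $\frac12$. So $\alpha\ge F_2-1$.
- Replacing $Y_3$ by $\hat Y_3$ doubles the noise determinant of $(Y_3,Y_4)$. So the right side of (7) is at least $F_3-\frac12$.
- Given $(X,U,Y_4)$, the variance of $Y_3$ is $\delta_4$. So the subtracted term in (8) is $\frac12\log(2+\delta_4/\delta_2)\le\frac12\log3$, and $\beta\ge J-\frac12$.

Hence $C_D\ge F-1$.

### 2) Upper bound in the case $a=4$

If $|h_{24}|\ge|h_{34}|$, then $\kappa_3=1$. Keeping only the first output in the mutual information $J$ gives $J\ge F_2$. Thus $F=\min_kF_k$, and the cut-set bound suffices.

Now let $|h_{24}|<|h_{34}|$. Put

$$s=1+h_{24}^2,\quad e=h_{23}-\rho h_{24},\quad \lambda=\rho+h_{24}e/s,\quad \tau^2=\delta+e^2/s,$$

and choose

$$U=h_{34}X_3+\sqrt s\,Z',\qquad G=h_{13}X_1+\lambda V+\tau Z''.$$

Given $(X_1,Y_4)$, the variable $G$ reveals only $Z''$. Since $\mathbb E(U-V)^2\le2s$, the third term of (2) is at most $\frac12$. Next,

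$$Y_3-G+\lambda h_{34}X_3=\frac es(X_2-h_{24}Z_4)+N-\tau Z''$$

has second moment at most $2\tau^2$. So the fourth term of (2) is at most $\frac12\log(2\tau^2/\delta)$.

Let $K'$ be the covariance of $(Z_2,\lambda Z_4+\tau Z'')$, so that $\det K'\ge\tau^2$. Let

$$d=\sqrt{\frac{s}{s+h_{34}^2}}\;(h_{32},\lambda h_{34})^T .$$

Applying (i) and (ii) to the second term of (2) now gives

$$2R\le F_4+\frac12\log\frac{\det(K'+c_1c_1^T+dd^T)}{\delta}+O(1),$$

with an absolute constant. Since $\det K\le2\delta$, it suffices to prove

$$K'+dd^T\preceq25\,(K+c_2c_2^T+c_3c_3^T).\tag{17}$$

Let $v=(x,y)^T$ satisfy $v^T(K+c_2c_2^T+c_3c_3^T)v=1$. Put $\ell=xh_{32}+y\rho h_{34}$ and $m=v^Tc_2=\kappa_3\ell+ye$. With $\|\cdot\|$ denoting the $L^2$ norm,

$$\|xZ_2+yZ_3\|\le1,\qquad y^2\delta\le1,\qquad |m|\le1,\qquad \ell^2\le1+h_{34}^2 .$$

Because $h_{24}^2<h_{34}^2$, we have $\kappa_3^2/s\le1/(1+h_{34}^2)$. Hence $|ye|/\sqrt s\le2$. It follows that $y^2\tau^2\le5$ and

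$$\|xZ_2+y\lambda Z_4\|\le\|xZ_2+yZ_3\|+\|yN\|+|y(\lambda-\rho)|\le4 .$$

Finally,

$$|v^Td|=\frac{|\ell+h_{34}h_{24}m|}{\sqrt{s(s+h_{34}^2)}}\le2 .$$

Therefore $v^T(K'+dd^T)v\le16+5+4$, which proves (17). ∎

## Appendix D: Lower Bound for $a=4$ and Proof of Theorem 4

The two relays will jointly simulate an additional relay that observes a difference of their received signals. This requires linear relay maps, so we first prove a version of NNC for such maps.

Let $\mathbb T=\mathbb R/\mathbb Z$. Here $h(\cdot)$ denotes entropy relative to Lebesgue measure on real and torus coordinates, and counting measure on integer coordinates. All $O(1)$ terms are bounded by absolute constants.

### 1) Linear hashing

Consider a memoryless network with a message input $T_0$, a receiver output $Y$, and a finite set $\mathcal K$ of relays. Relay $k$ has input $T_k$ and observes an integer vector $Q_k$. All inputs lie in finite powers of $\mathbb T$. Assume that all joint entropies are finite for independent uniform inputs, and define

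$$H_\Omega=h(YQ_\Omega|T_\Omega)\quad(\Omega\subseteq\mathcal K),\qquad H_*=h(YQ_{\mathcal K}|T_0T_{\mathcal K}).$$

In each of $B$ blocks of length $n$, the same message is sent with a new uniform codebook. In block $t$, relay $k$ sends $M_{kt}\mathbf q_k^{t-1}+\mathbf d_{kt}$, where $\mathbf q_k^{t-1}$ lists its observations in all earlier blocks. The entries of $M_{kt}$ and $\mathbf d_{kt}$ are independent, uniform on $\mathbb T$, and known to the receiver.

**Lemma 1.** If $0\le R<R^*=\min_\Omega H_\Omega-H_*$ and $B$ is large, a message of $nBR$ bits can be decoded with error probability tending to zero as $n\to\infty$.

*Proof:* Because of the dithers $\mathbf d_{kt}$, the true symbols are i.i.d. and independent of the matrices and the unused codewords. A candidate consists of a message and values for all relay observations. These determine its inputs. Accept the candidate if, in every block, its inputs and observations are jointly weakly $\eta$-typical with $\mathbf y$. The true candidate is accepted with probability tending to one.

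Fix a false message and condition on the true symbols. Let $\Omega_t$ be the set of relays whose candidate observations are correct in all blocks up to $t$. These sets decrease, so they change at most $|\mathcal K|$ times.

A uniform torus matrix maps a nonzero integer vector to a uniform vector. Thus, if $\Omega_{t-1}=\Omega$, the candidate inputs in block $t$ are correct on $\Omega$. The others are independent and uniform, also given the earlier codebooks and matrices. The expected number of typical extensions with $\Omega_t=\Omega$ is therefore the measure of a section of the typical set. This is at most

$$2^{n[h(T_0T_{\Omega^c}Q_{\Omega^c}|T_\Omega Q_\Omega Y)+2\eta]}=2^{-n(H_\Omega-H_*-2\eta)}.$$

When $\Omega_t\ne\Omega_{t-1}$, there are at most $2^{n(H(Q_{\mathcal K})+\eta)}$ typical extensions. For small $\eta$ and each chain $(\Omega_t)$, the expected number of accepted candidates with a false message is thus at most

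$$2^{nBR}\,2^{-n(B-|\mathcal K|)(R^*-2\eta)}\,2^{n|\mathcal K|(H(Q_{\mathcal K})+\eta)}.$$

This tends to zero for large fixed $B$, and the number of chains does not depend on $n$. ∎

### 2) A virtual network

Let $\phi(t)$ be $2/3$ times the representative of $t\in\mathbb T$ in $[-\frac12,\frac12)$. Besides the inputs $T_1$ and $T_2$, introduce three virtual relays: $\mathrm c$ (coarse), $\mathrm f$ (fine) and $\Delta$ (difference). Put

$$S_j=\phi(T_j)\quad(j=1,2,\mathrm c,\mathrm f),\qquad S_\Delta=\phi(T_\Delta+\Theta)-\phi(\Theta),$$

where $\Theta$ is uniform on $\mathbb T$ and independent of the inputs. With $\theta=(1+h_{34}^2)^{-1/2}$, define

$$
\begin{aligned}
\tilde Y_2&=h_{12}S_1+h_{32}(S_{\mathrm c}+\theta S_{\mathrm f}+\kappa_3S_\Delta)+Z_2,\\
\tilde Y_3&=h_{13}S_1+h_{23}(S_2+\kappa_2S_\Delta)+Z_3,\\
Y_4&=h_{14}S_1+h_{24}(S_2+\kappa_2S_\Delta)+h_{34}(S_{\mathrm c}+\theta S_{\mathrm f})+Z_4 .
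\end{aligned}\tag{18}
$$

Relays $\mathrm c$ and $\mathrm f$ are run by node 3. They observe $\lfloor\xi_{\mathrm c}\rfloor$ and $\lfloor\xi_{\mathrm f}\rfloor$, for linear combinations $\xi_{\mathrm c},\xi_{\mathrm f}$ of $\tilde Y_3$ and $S_{\mathrm f}$. Relay $\Delta$ observes $\lfloor\xi_\Delta+D\rfloor$, where $D$ is independent and uniform on $[0,1)$. Here $\xi_\Delta=\xi_3-\xi_2$, where $\xi_3$ is another such combination and $\xi_2$ is a multiple of $\tilde Y_2$.

*Simulation:* Using a common uniform dither $D_0\in[0,1)$, node $k\in\{2,3\}$ computes $A_k=\lfloor\xi_k+D_0\rfloor$. Then $A_3-A_2=\lfloor\xi_\Delta+D\rfloor$, where $D$ is the fractional part of $\xi_2+D_0$. This $D$ is uniform and independent of the signals.

Let $M$ and $\mathbf d$ be the matrix and dither of $\Delta$ in the current block. Let $\mathbf a_k$ list the values of $A_k$ in earlier blocks. With another common uniform dither $\mathbf d'$, nodes 2 and 3 respectively compute

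$$\mathbf T'=\mathbf d'+\mathbf d-M\mathbf a_2,\qquad \boldsymbol\Theta=\mathbf d'-M\mathbf a_3 .$$

The difference $\mathbf T'-\boldsymbol\Theta$ is exactly the input prescribed for $\Delta$. Also, $\boldsymbol\Theta$ is uniform and independent of the virtual inputs, the matrices and the past. The physical inputs are

$$X_1=S_1,\quad X_2=S_2+\kappa_2\phi(T'),\quad X_3=S_{\mathrm c}+\theta S_{\mathrm f}-\kappa_3\phi(\Theta).$$

All have magnitude at most 1. Since $\kappa_2h_{24}=\kappa_3h_{34}$, the destination receives the $Y_4$ of (18). The relays compute

$$\tilde Y_2=Y_2+h_{32}\kappa_3\phi(T'),\qquad \tilde Y_3=Y_3-h_{23}\kappa_2\phi(\Theta).$$

This simulates the memoryless virtual network exactly. The common randomness can be fixed after averaging the error probability.

**Lemma 2.** In this network, $H_\Omega$ and $H_*$ change by $O(1)$ under the following replacements:

- conditioning on $T_j$ becomes conditioning on $S_j$;
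- each rounded variable $\xi$ becomes $\xi^*=\xi+N_\xi$, with independent standard Gaussians $N_\xi$;
- the $S_j$ become independent standard Gaussians.

*Proof:* For $j\ne\Delta$, $S_j$ and $T_j$ determine each other. The signal $S_\Delta$ determines $T_\Delta$ and takes at most two values given $T_\Delta$. So the first replacement costs at most one bit.

If $Q$ is the rounded value of $\xi$, then $\mathbb E(\xi^*-Q)^2\le2$. For any other variables $O$ present,

$$h(QO)-h(\xi^*O)=H(Q|\xi^*O)-h(\xi^*|QO).$$

Both terms on the right are bounded above by the moment bound. They are bounded below by $0$ and $h(N_\xi)$, respectively. The same holds with additional conditioning.

After the conditioned inputs are subtracted, each remaining vector has the form $Y=\Lambda S+Z$, with $Z$ nonsingular Gaussian and independent of $S$. Let $S^g$ be Gaussian with the covariance of $S$, and put $Y^g=\Lambda S^g+Z$. By data processing for relative entropy,

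$$0\le h(Y^g)-h(Y)=D(Y\|Y^g)\le D(S\|S^g)=O(1),$$

because the $S_j$ have fixed uniform or triangular distributions. Their variances are $1/27$ or $2/27$. Changing these to 1 changes the log determinant by $O(1)$. ∎

In the resulting Gaussian expressions, we can bound $H_\Omega$ from below by conditioning on more inputs, deleting a variable $\xi^*$, or removing a noise $N_\xi$.

### 3) Lower bound in Theorem 3 for $a=4$

Choose

$$
\xi_{\mathrm c}=\frac{\tilde Y_3+\rho_{34}h_{34}\theta S_{\mathrm f}}{\sqrt{\delta_4}},\qquad
\xi_{\mathrm f}=\frac{\tilde Y_3+\rho_{32}h_{32}\theta S_{\mathrm f}}{\sqrt{\delta_2}},\qquad
\xi_\Delta=\xi_{\mathrm f}-\frac{\rho_{32}\tilde Y_2}{\sqrt{\delta_2}} .
$$

To split the rate, give $\mathrm f$ a second input coordinate and let $\mathrm c$ also observe its first $r$ binary digits. These digits are independent of all other single-letter variables. They add $r$ to an entropy containing $Q_{\mathrm c}$, unless the input of $\mathrm f$ is conditioned on.

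Use the frames and decoding order of Appendix B, with independent uniform codewords for $T_1$ and $T_2$. The relay maps restart in each frame.

*Node 2:* Apply Lemma 1 with $T_0=T_1$, $Y=(\tilde Y_2,T_2)$ and $\mathcal K=\{\mathrm c,\mathrm f,\Delta\}$. Including $T_2$ in $Y$ amounts to conditioning on it. Given all inputs and $\tilde Y_2$, each of $\xi_{\mathrm c},\xi_{\mathrm f},\xi_\Delta$ has variance at most 1, since $\delta_2<\delta_4$. Thus $H_*=O(1)$. The following bounds hold up to $O(1)$.

- Suppose $\Omega$ contains $\mathrm f$ or $\Delta$. Condition on all inputs except $S_1$. Given $\tilde Y_2$, the variables $\xi_{\mathrm f}$ and $\xi_\Delta$ differ by a known shift. Hence $H_\Omega\ge F_1$.
- If $\Omega=\emptyset$, then $H_\Omega\ge F_2$.
- Suppose $\Omega=\{\mathrm c\}$. Given $(S_2,S_{\mathrm c})$, the covariance of $(\tilde Y_2,\sqrt{\delta_4}\,\xi_{\mathrm c}^*)$ is $K+\sum_ic_ic_i^T$. Hence $H_\Omega\ge J+r$.

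*Node 4:* Apply Lemma 1 with $T_0=(T_1,T_2)$, $Y=Y_4$ and $\mathcal K=\{\mathrm c,\Delta\}$. The dither of $\mathrm f$ makes its input i.i.d. channel noise for this receiver. After subtracting the contributions of $S_1,S_2,S_{\mathrm c},S_\Delta$, the variables $Y_4$, $\xi_{\mathrm c}-\rho_{34}Y_4/\sqrt{\delta_4}$ and $\xi_\Delta$ become

$$h_{34}\theta S_{\mathrm f}+Z_4,\qquad \frac{Z_3-\rho_{34}Z_4}{\sqrt{\delta_4}},\qquad \frac{Z_3-\rho_{32}Z_2}{\sqrt{\delta_2}} .$$

Their variances are at most 2, so $H_*=r+O(1)$. Again up to $O(1)$:

- If $\mathrm c\in\Omega$, conditioning on $S_{\mathrm f}$ and $S_\Delta$ gives $H_\Omega\ge F_3+r$.
- If $\mathrm c\notin\Omega$, conditioning on $S_\Delta$ and keeping only $Y_4$ gives $H_\Omega\ge F_4$.

We have shown that, for every integer $r\ge0$,

$$C_D\ge\min\{F_1,F_2,F_3,F_4-r,J+r\}-O(1).$$

Taking $r=\lfloor\max(F_4-J,0)/2\rfloor$ gives $C_D\ge F-O(1)$. This completes the proof of Theorem 3. ∎

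### 4) Proof of Theorem 4

Neither relay has to decode, so we may label them such that $|h_{24}|\le|h_{34}|$. Use (18) with $(\kappa_2,\kappa_3)=(1,h_{24}/h_{34})$ and $S_2=S_{\mathrm f}=0$.

Write $Z_2=\mu Z_3+\nu Z_4+N_2$, where $N_2$ is independent of $(Z_3,Z_4)$ and has variance $\sigma^2>0$. The noise covariance has determinant $\delta_4\sigma^2$. Choose

$$\xi_{\mathrm c}=\tilde Y_3/\sqrt{\delta_4},\qquad \xi_\Delta=(\mu\tilde Y_3-\tilde Y_2)/\sigma .$$

Let $\Delta$ also observe $Q_{\mathrm c}$. This extra coordinate is simulated with $A_3=Q_{\mathrm c}$ and $A_2=0$, and it is counted only once in any entropy.

Apply Lemmas 1 and 2 with $T_0=T_1$, $Y=Y_4$ and $\mathcal K=\{\mathrm c,\Delta\}$. Given the inputs and $Y_4$, both $\xi_{\mathrm c}$ and $\xi_\Delta$ have variance 1. Thus $H_*=O(1)$. Let $F_0$ be $I(X_1;Y_2Y_3Y_4|X_2X_3)$ for independent standard Gaussian inputs. Up to $O(1)$:

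- If $\Delta\in\Omega$, conditioning on $S_{\mathrm c}$ and $S_\Delta$ gives $H_\Omega\ge F_0$.
- If $\Omega=\{\mathrm c\}$, then $H_\Omega\ge F_3$, with $S_\Delta$ in the role of $X_2$.
- If $\Omega=\emptyset$, then $H_\Omega\ge F_4$.

Hence $C\ge\min\{F_0,F_3,F_4\}-O(1)$. The cut around the source is at most $F_0$ for every admissible input distribution. By fact (i) of Appendix C, the cut-set bound is therefore at most $\min\{F_0,F_3,F_4\}+\frac12\log3$. ∎
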